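\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Simplex}{\triangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}

\title{A One-Way Reduction between the Regularization Paths\\ of the Lasso and the $\ell_2$-Loss Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaggi showed that the Lasso and the $\ell_2$-loss support vector machine (SVM) reduce to each other when the regularization parameter is fixed. He left open whether this extends to regularization paths, and how long the path of the $\ell_2$-loss SVM can be. We answer both questions.

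On $n$ datapoints, the worst-case number of different sets of support vectors along the path is exactly $2^{n-1}$. In dimension $d<n$, it lies between $(n/d)^d$ and $(en/d)^d$. The same bounds hold for every differentiable convex loss that charges precisely the points violating the margin. For the $\ell_2$-loss, the path can be exponentially long even on standardized $\pm1$ data.

Every Lasso path is followed, to any desired accuracy, by one SVM with fixed data. This takes one more point than the known reduction, and the extra point cannot be avoided. In the opposite direction, a Lasso with unique solutions and linearly many variables needs at least twice the dimension to represent the path of an SVM.
\end{abstract}

\section{Introduction}

The Lasso and the support vector machine are seldom trained just once. Each has a regularization parameter, and model selection explores the curve of solutions obtained by varying it. This curve is the regularization path.

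Jaggi \cite{Jag} gave reductions in both directions between the Lasso and the SVM with squared ($\ell_2$) loss. In Section~4.5 of that work, he asked whether the exponential worst case of the Lasso path has a counterpart for this SVM. He also explained why his reduction does not decide the matter: when the Lasso parameter changes, the constructed datapoints move, whereas an SVM path keeps its data fixed. Here we determine the worst case, and we show how much of the equivalence survives for paths.

\paragraph{Support Vector Machines.}
For datapoints $X_i\in\R^d$ with labels $y_i\in\{\pm1\}$, let $Z\in\R^{d\times n}$ have the columns $Z_i:=y_iX_i$. Following \cite[Lemma~2]{Jag}, we write the $\ell_2$-loss SVM with parameter $C>0$ in its dual form
\begin{equation}\label{eq:svm}
\min_{x\in\Simplex}\ \norm{Zx}^2+\lambda\norm{x}^2,\qquad \lambda:=1/C,
\end{equation}
where $\Simplex$ is the unit simplex. The minimizer is unique, and hence continuous in $\lambda$. Its support is the set of support vectors, which we call the \emph{pattern} at $\lambda$. We let $N(n,d)$ be the largest number of different patterns that one matrix $Z\in\R^{d\times n}$ can produce as $\lambda$ ranges over $(0,\infty)$.

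\paragraph{Lasso.}
For $A\in\R^{d\times n}$ and $b\in\R^d$, the constrained and the penalized Lasso are
\begin{equation}\label{eq:lasso}
\min_{\norm{\beta}_1\le r}\ \norm{A\beta-b}^2
\qquad\text{and}\qquad
\min_{\beta}\ \tfrac12\norm{A\beta-b}^2+\mu\norm{\beta}_1 .
\end{equation}
The path is obtained by varying the radius $r$ or the penalty $\mu$. The \emph{signed support} of $\beta$ contains the symbol $+i$ if $\beta_i>0$, and the symbol $-i$ if $\beta_i<0$.

\paragraph{The Results.}
Our main result is that
\[
N(n,d)=2^{n-1}\quad\text{for } d\ge n-1,
\qquad\qquad
\Big\lceil\frac nd\Big\rceil^{d}\le N(n,d)\le\sum_{i=0}^d\binom{n-1}{i}\quad\text{for } d<n .
\]
The upper bounds rest on the fact that any two patterns on a path share a datapoint. The lower bounds come from one explicit family of instances, in which all the counted patterns appear for $0.95\le C\le1.05$.

We also turn any Lasso instance into $2n+1$ fixed points in $\R^{d+1}$ whose SVM path follows the Lasso path. Objective values are matched to any prescribed accuracy, and for generic $A$ the signed supports of all path segments are matched exactly. Our lower bound shows that no similarly economical reduction exists in the other direction.

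\paragraph{Related Work.}
Mairal and Yu \cite{MY} proved that the Lasso path on $n$ variables has exactly $(3^n+1)/2$ segments in the worst case. For the hinge-loss SVM, G\"artner, Jaggi and Maria \cite{GJM} constructed a path with $\Omega(2^{n/2})$ patterns. Earlier exponential examples for positive definite complementarity problems are due to Fathi \cite{Fat}. All of these paths are piecewise linear. In \eqref{eq:svm}, the parameter is part of the quadratic form, and the path is curved. Algorithms that follow it were given in \cite{KT,BTG}, and approximate paths were studied in \cite{GJL}. We know of no previous superlinear lower bound on its length.

Zhou et al.\ \cite{Zho} extended Jaggi's reduction to the elastic net. There, $C$ encodes the ridge penalty, and the datapoints still move with $r$. Our reduction uses the mirrored columns of \cite{Jag,Zho} and adds a point that makes this movement unnecessary.

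Our long paths are built by composing sawtooth functions, an idea from the study of deep rectifier networks \cite{MPCB,Tel}. For networks with a scalar input, the exact maximal number of linear regions was found in \cite{STR}. That a symmetric system with weak feedback can imitate a feed-forward network appears in \cite{XS}. What we add is a realization inside an ordinary, unweighted SVM, at the cost of one datapoint per neuron and one dimension per layer.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $z_+:=\max\{z,0\}$, and $\one$ for the all-ones vector. The columns of $A$ are $A_i$. The simplex is $\Simplex:=\{x\ge0:\one^Tx=1\}$, in the dimension given by the context.

\section{Soft-Margin SVMs and their Patterns}

\subsection{Optimality Conditions}
By the KKT conditions, $x\in\Simplex$ solves \eqref{eq:svm} if and only if, for some $\rho\in\R$,
\begin{equation}\label{eq:kkt}
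Z_i^TZx+\lambda x_i\ge\rho\quad\text{for all } i,\qquad\text{with equality when } x_i>0 .
\end{equation}
We will mostly use the following standard primal version.

\begin{lemma}\label{lem:opt}
A vector $x\in\Simplex$ solves \eqref{eq:svm} if and only if it is a positive multiple of a vector $\xi$ that satisfies, for some $w\in\R^d$ and $\rho>0$,
\begin{equation}\label{eq:opt}
\xi_i=(\rho-Z_i^Tw)_+\quad\text{for all } i,\qquad \lambda w=\sum_i\xi_iZ_i .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The conditions \eqref{eq:opt} are homogeneous in $(w,\rho,\xi)$, so we may normalize to $\rho=1$. They then say that $w$ solves the classical formulation
\begin{equation}\label{eq:primal}
\min_w\ \tfrac12\norm{w}^2+C\sum_i\ell(1-Z_i^Tw),\qquad \ell(z)=\tfrac12z_+^2,
\end{equation}
and the pattern is $\{i:Z_i^Tw<1\}$.

\subsection{Any Two Patterns Intersect}

\begin{lemma}[Intersection]\label{lem:int}
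Any two patterns $S,S'$ on the same path have a common element.
\end{lemma}
\begin{proof}
Let $w,w'$ be the corresponding solutions of \eqref{eq:primal}, and suppose that $S\cap S'=\emptyset$. Every $i\in S$ then satisfies $Z_i^Tw<1\le Z_i^Tw'$. The set $S$ is non-empty, and $w$ is a combination of the $Z_i$, $i\in S$, with positive coefficients. Hence $w^T(w'-w)>0$. By symmetry, $w'^T(w-w')>0$. Adding the two gives $-\norm{w-w'}^2>0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $N(n,d)\le\sum_{i=0}^d\binom{n-1}{i}\le2^{n-1}$.
\end{proposition}
\begin{proof}
Let $\mathcal H$ be the family of index sets $S$ for which some affine function is positive at the $Z_i$ with $i\in S$ and negative at the others. The counting theorem of Schl\"afli and Cover \cite{Cov} states that $|\mathcal H|\le2\sum_{i=0}^d\binom{n-1}{i}$. Every pattern belongs to $\mathcal H$, as shown by $z\mapsto\theta-z^Tw$ with $\theta$ slightly below~$1$. The family $\mathcal H$ is closed under complements, and by Lemma~\ref{lem:int} a path contains at most one set from each complementary pair.
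\end{proof}

\section{Comparing the Two Paths}

\subsection{Warm-Up: The Mirrored Points Are Not Enough}
The reduction of \cite{Jag} has $2n$ datapoints, one for each symbol $\pm i$, so that support vectors correspond to signed Lasso variables. No fixed placement of $2n$ points, in any dimension, can maintain this correspondence along every Lasso path. Indeed, the two-variable instance of \cite[Proposition~2]{MY} visits both of the signed supports $\{+1\}$ and $\{+2\}$. These are disjoint, so Lemma~\ref{lem:int} excludes them from a common SVM path.

The obstruction disappears if we add a point that is always a support vector. We show next that one such point suffices.

\subsection{(Lasso $\preceq$ SVM): Following a Lasso Path with Fixed Datapoints}

\paragraph{The SVM Instance.}
Given $(A,b)$, let $h:=1+\norm{A^Tb}_\infty$, and take $M>0$ with $M^2>\norm b^2+h^2$. We define $2n+1$ points in $\R^{d+1}$ by
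\[
Z_0:=\frac1M\binom{-b}{h},\qquad Z_{\pm i}:=M\binom{\pm A_i}{1}\quad(1\le i\le n).
\]
From a vector $x\in\Simplex$ with $x_0>0$, we read off
\[
v_{\pm i}:=M^2\,\frac{x_{\pm i}}{x_0},\qquad \beta_i:=v_{+i}-v_{-i},\qquad r:=\one^Tv\ \ge\ \norm\beta_1 .
\]
The points $Z_{\pm i}$ are so long that the regularizer hardly affects them directly. It acts on the weight of the short point $Z_0$, and this weight sets the Lasso radius.

\begin{definition}
A penalty $\mu\in(0,h)$ is \emph{regular} if the penalized Lasso has a solution $\beta^*$ whose active columns are linearly independent, and $|A_i^T(b-A\beta^*)|<\mu$ holds for all inactive columns.
\end{definition}

For $\mu\ge h-1$ the solution is zero, so the range $(0,h)$ covers the path. For almost every $A$, only finitely many penalties in this range are not regular. To see this, take a solution whose signed active columns form a matrix $B$ of full column rank; such a solution always exists. For fixed $B$, the correlation $A_i^T(b-A\beta^*)$ of an inactive column is affine in $\mu$. Its slope is $A_i^TB(B^TB)^{-1}\one$, which differs from $\pm1$ for almost every $A$.

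\begin{theorem}\label{thm:red}
In the instance above, $Z_0$ is a support vector for every $\lambda$. Moreover:
\begin{enumerate}
\item[i)] Let $R,\varepsilon>0$ and $M^2\ge(h+2R)\max\{1,R^2/\varepsilon\}$. As $\lambda$ ranges over $(0,h+2R]$, the value $r$ read off from the SVM solution takes every value in $[0,R]$. Whenever $r\le R$ in this range, $\beta$ solves the Lasso with radius $r$ up to additive error $\varepsilon$.
\item[ii)] Let $\mu$ be regular, with solution $\beta^*$, and let $\lambda:=h-\mu+\norm{\beta^*}_1$. For all large $M$, the pattern at $\lambda$ consists of $0$ and the signed support of $\beta^*$, and $\beta\to\beta^*$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

There are finitely many signed supports, and $\lambda$ in ii) is strictly decreasing in $\mu$. One value of $M$ therefore reproduces all signed supports of regular penalties, in their order along the Lasso path.

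\begin{proof}
For $x_0>0$ we have $Zx=\frac{x_0}{M}\binom{A\beta-b}{h+r}$. Dividing \eqref{eq:kkt} by $x_0$ and writing $\tau:=\rho/x_0$, we find that $x$ is optimal if and only if
\begin{align}
\pm A_i^T(A\beta-b)+h+r+\lambda M^{-2}v_{\pm i}&\ \ge\ \tau,\quad\text{with equality when } v_{\pm i}>0,\label{eq:a}\\
\lambda+M^{-2}\big(\norm b^2+h^2+hr-b^TA\beta\big)&\ =\ \tau.\label{eq:b}
\end{align}
Take $v=0$. The left side of \eqref{eq:a} is then at least $1$, while \eqref{eq:b} gives $\tau\le1$ for small $\lambda$. So the pattern is $\{0\}$ for small $\lambda$, and Lemma~\ref{lem:int} implies $x_0>0$ for all $\lambda$. In particular, $r$ is continuous in $\lambda$ and starts at zero.

i) Since $|b^TA\beta|\le hr$, equation \eqref{eq:b} gives $\tau\ge\lambda$. Averaging \eqref{eq:a} over the two signs yields $\lambda\le h+r+\lambda M^{-2}r/2$. At $\lambda=h+2R\le M^2$, this forces $r\ge R$. So all radii in $[0,R]$ are attained.

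Fixing $x_0$ is the same as fixing $r$. The objective \eqref{eq:svm} equals
\[
\frac{x_0^2}{M^2}\Big(\norm{A\beta-b}^2+\lambda M^{-2}\norm v^2+(h+r)^2\Big)+\lambda x_0^2 .
\]
Thus the optimal $v$ minimizes $\norm{A\beta-b}^2+\lambda M^{-2}\norm v^2$ over $r\Simplex$. As $v$ ranges over $r\Simplex$, the vector $\beta$ ranges over the whole $\ell_1$-ball of radius $r$. The second term lies between $0$ and $\lambda r^2/M^2\le\varepsilon$, which proves the claim.

ii) Let $T$ be the signed support of $\beta^*$, and let $B$ hold the corresponding signed columns. Set $v=0$ outside $T$, define $\tau$ by \eqref{eq:b}, and require equality in \eqref{eq:a} on $T$. This is a square linear system for $v_T$, whose coefficients are affine in $M^{-2}$.

At $M^{-2}=0$, its matrix is $B^TB+\one\one^T$, which is invertible. The absolute values of the non-zero entries of $\beta^*$ solve it: they give $h+r-\tau=\mu$, so that \eqref{eq:a} becomes the optimality condition of the penalized Lasso. At this solution, $v_T>0$, and the inequalities \eqref{eq:a} outside $T$ are strict by regularity and $\mu>0$. The solution is continuous in $M^{-2}$ near zero, so both properties persist for large $M$. Hence $x:=(M^2,v)/(M^2+r)$ is optimal, and it has the stated pattern and limit.
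\end{proof}

\subsection{(SVM $\not\preceq$ Lasso): Constructing Long SVM Paths}\label{sec:long}

Importing Lasso paths through Theorem~\ref{thm:red} guarantees at best about $3^{n/2}$ patterns on $n$ points. In fixed dimension $d$, it guarantees at best $O(n^{d/2})$, as we will see in Section~\ref{sec:noconv}. To match Proposition~\ref{prop:upper}, we need a direct construction.

\paragraph{The SVM Instance.}
Let $m_1,\dots,m_d$ be positive integers, and put
\[
m:=\max_km_k,\qquad a:=10m,\qquad \kappa:=a^{-4},\qquad \delta_k:=\kappa^k,\qquad s_j:=2(-1)^{j-1}.
\]
Let $\e_0,\dots,\e_{d-1}$ be the standard basis of $\R^d$, and let $\e_d:=0$. The instance has $n=1+\sum_km_k$ points. These are $Z_0:=\e_0$ and, for each \emph{layer} $k=1,\dots,d$, the points
\begin{equation}\label{eq:inst}
Z_{k,j}:=\big(2+(2j-1)\delta_k\big)\,\e_0+a\sum_{l=1}^{k-1}\e_l+\frac{s_j}{a}\,\e_k\qquad(1\le j\le m_k).
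\end{equation}
All coordinates are rational numbers with $O(d\log n)$ bits.

\paragraph{Geometric Intuition.}
The points of layer $k$ have nearly the same slack. As a common quantity $p_k$ grows, they become support vectors one after another, at the thresholds $\delta_k,3\delta_k,5\delta_k,\dots$. Their small entries $s_j/a$ pull the coordinate $w_k$ alternately up and down. This motion is almost invisible to layer $k$ itself, but the later layers see it through their large entries $a$. As a result, $p_{k+1}$ is close to a sawtooth function of $p_k$, with $m_k+1$ zeros. Layer $k+1$ works at a much finer scale, so it runs through all of its states at each of these zeros, while its own slacks are too small to disturb the earlier layers.

\paragraph{Properties of the Constructed Instance.}
Every combination of initial segments of the layers occurs as a pattern.

\begin{theorem}\label{thm:main}
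For all integers $0\le J_k\le m_k$, $k=1,\dots,d$, there is a $C\in[0.95,1.05]$ at which the pattern of the instance \eqref{eq:inst} is
\begin{equation}\label{eq:pattern}
\{0\}\cup\{(k,j):1\le k\le d,\ 1\le j\le J_k\}.
\end{equation}
In particular, the path has at least $\prod_k(m_k+1)$ different patterns.
\end{theorem}

We use the Poincar\'e--Miranda theorem \cite{Kul}. It states that a continuous map from a box in $\R^D$ to $\R^D$ has a zero if, for each $k$, its $k$-th component is non-negative on one of the two faces orthogonal to the $k$-th axis and non-positive on the other.

\begin{proof}
Consider the box
\[
Q:=\Big\{(\lambda,t_1,\dots,t_{d-1}):\ |\lambda-1|\le\tfrac1{25m},\ \ |t_k|\le\tfrac12\Big\},
\]
and let $t_d:=0$. To each point of $Q$, we associate
\begin{equation}\label{eq:cand}
p_k:=(2J_k+t_k)\delta_k,\qquad \rho:=2+p_1,\qquad w:=\e_0+\sum_{k=1}^{d-1}\frac{p_k-p_{k+1}}{a}\,\e_k .
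\end{equation}
Let $\xi_i:=(\rho-Z_i^Tw)_+$ and $F:=\lambda w-\sum_i\xi_iZ_i$. This defines a continuous map $F=(F_0,\dots,F_{d-1})$ on $Q$.

By Proposition~\ref{prop:faces} below, $F_0$ has opposite signs on the faces $\lambda=1\pm\frac1{25m}$, and $F_k$ has opposite signs on the faces $t_k=\pm\frac12$. Hence $F$ has a zero in $Q$. By Lemma~\ref{lem:opt}, the support of $\xi$ at this zero is the pattern at $\lambda$. By Proposition~\ref{prop:pattern} below, this support is \eqref{eq:pattern}. Finally, $|\lambda-1|\le0.04$ implies $C\in[0.95,1.05]$.
\end{proof}

In the two propositions, the only property of the scales that we use is
\begin{equation}\label{eq:scales}
0<\delta_k\le\kappa\,\delta_{k-1}\quad(1\le k\le d),\qquad\delta_0:=1 .
\end{equation}

\begin{proposition}[All candidates have the desired pattern]\label{prop:pattern}
Everywhere on $Q$, we have $\xi_0=1+p_1>0$, and $\xi_{k,j}>0$ holds if and only if $j\le J_k$. For $j\le J_k$,
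\[
\big|\xi_{k,j}-\big(p_k-(2j-1)\delta_k\big)\big|\le\frac{0.06\,\delta_k}{m}
\qquad\text{and}\qquad \xi_{k,j}\le2m\delta_k .
\]
Furthermore, $\sum_{l>k}\sum_j\xi_{l,j}\le3m^2\kappa\,\delta_k$ for $0\le k<d$.
\end{proposition}
\begin{proof}
We have $|p_k|\le2.5m\delta_k$, and therefore $|p_k-p_{k+1}|\le3m\delta_k$. This gives the claim on $\xi_0$. In the inner product of \eqref{eq:inst} with $w$, the sum over $l$ telescopes to $p_1-p_k$. Thus
\begin{equation}\label{eq:slack}
\rho-Z_{k,j}^Tw=p_k-(2j-1)\delta_k-\frac{s_j}{a^2}(p_k-p_{k+1}),
\end{equation}
where the last term is absent for $k=d$. That term is at most $6m\delta_k/a^2=0.06\,\delta_k/m$ in absolute value. The rest equals $\big(2(J_k-j)+1+t_k\big)\delta_k$. This lies in $[\frac12\delta_k,(2m-\frac12)\delta_k]$ if $j\le J_k$, and is at most $-\frac12\delta_k$ otherwise. The claims on $\xi_{k,j}$ follow. The last bound holds because $\sum_{l>k}2m^2\delta_l\le2m^2\delta_k\,\kappa/(1-\kappa)$.
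\end{proof}

\begin{proposition}[Opposite faces have opposite signs]\label{prop:faces}
Everywhere on $Q$,
\[
|F_0-(\lambda-1)|\le\frac{0.002}{m}
\qquad\text{and}\qquad
\big|aF_k-(-1)^{J_k}t_k\delta_k\big|\le0.3\,\delta_k\quad(1\le k<d).
\]
\end{proposition}
\begin{proof}
The first component is
\[
F_0=\lambda-(1+p_1)-\sum_{k,j}\xi_{k,j}\big(2+(2j-1)\delta_k\big).
\]
By Proposition~\ref{prop:pattern}, it differs from $\lambda-1$ by at most $2.5m\kappa+9m^2\kappa\le0.002/m$.

For $1\le k<d$, only layer $k$ and the later layers have a non-zero $\e_k$-coordinate. Hence
\begin{equation}\label{eq:Fk}
aF_k=\lambda(p_k-p_{k+1})-\sum_{j\le J_k}s_j\xi_{k,j}-a^2\sum_{l>k}\sum_j\xi_{l,j}.
\end{equation}
We compare this with $p_k-\sum_{j\le J_k}s_j\big(p_k-(2j-1)\delta_k\big)$, which equals $(-1)^{J_k}t_k\delta_k$ by Lemma~\ref{lem:saw} below. The difference has four parts, which are bounded by
\begin{align*}
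|\lambda-1|\,|p_k|&\le0.1\,\delta_k, &
\sum_{j\le J_k}|s_j|\cdot\frac{0.06\,\delta_k}{m}&\le0.12\,\delta_k,\\
\lambda\,|p_{k+1}|&\le0.001\,\delta_k, &
a^2\cdot3m^2\kappa\,\delta_k&=0.03\,\delta_k .
\end{align*}
Their sum is less than $0.3\,\delta_k$.
\end{proof}

\begin{lemma}[Sawtooth]\label{lem:saw}
For all real $p,\delta$ and all integers $J\ge0$,
\[
p-\sum_{j=1}^Js_j\big(p-(2j-1)\delta\big)=(-1)^J(p-2J\delta).
\]
\end{lemma}
\begin{proof}
The case $J=0$ is clear. The step from $J-1$ to $J$ is the identity
\[
\big(p-2(J-1)\delta\big)-2\big(p-(2J-1)\delta\big)=-(p-2J\delta),
\]
multiplied by $(-1)^{J-1}$.
\end{proof}

\section{Implications \& Remarks}

We first collect the bounds on the path length and apply them to reductions. We then show that long paths need neither finely scaled input nor the particular shape of the squared loss.

\subsection{The Worst-Case Number of Patterns}

\begin{theorem}\label{thm:count}
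For $d\ge n-1$, we have $N(n,d)=2^{n-1}$. For $1\le d<n$,
\[
\Big\lceil\frac nd\Big\rceil^d\ \le\ N(n,d)\ \le\ \sum_{i=0}^d\binom{n-1}{i}\ \le\ \Big(\frac{en}{d}\Big)^d .
\]
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:upper} and the usual estimate for binomial sums. For the lower bound, split $n-1$ as evenly as possible into $m_1,\dots,m_d$. Then $m_k+1\ge\lfloor(n-1)/d\rfloor+1=\lceil n/d\rceil$, and Theorem~\ref{thm:main} applies. For $d=n-1$ this gives $2^{n-1}$, and additional coordinates can be set to zero.
\end{proof}

The upper bound also shows that $n-1$ is the smallest dimension in which $2^{n-1}$ patterns are possible. In that dimension, the patterns of our instance are precisely the subsets containing $Z_0$.

This instance is extremal for sparse classifiers as well. The Erd\H{o}s--Ko--Rado theorem \cite{EKR} states that for $k\le n/2$, a pairwise intersecting family of $k$-subsets of an $n$-set has at most $\binom{n-1}{k-1}$ members. By Lemma~\ref{lem:int}, this bounds the number of patterns with $k$ support vectors, and our path attains the bound for all such $k$ at once.

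\subsection{A Lower Bound for Reductions to the Lasso}\label{sec:noconv}

Say that a Lasso instance \emph{represents} an SVM path if the Lasso solution is unique for every $\mu>0$, and some map sends the signed supports on its path onto the patterns of the SVM. We place no restriction on this map, or on how the instance is computed.

\begin{theorem}
Fix $d,d'\ge2$. If every SVM path on $n$ points in $\R^d$ is represented by a Lasso with $d'$ rows and $n'$ columns, then
\[
n'=\Omega\big(n^{d/\lfloor d'/2\rfloor}\big).
\]
In particular, $n'=O(n)$ requires $d'\ge2d$, and $d'=d$ requires $n'=\Omega(n^2)$.
\end{theorem}
\begin{proof}
We use the familiar link between signed supports and faces of $P:=\operatorname{conv}\{\pm A_i\}$, see \cite{Don}. Let $\beta\ne0$ be a solution, and let $G$ be the face of $P$ with $A\beta/\norm\beta_1$ in its relative interior. This point is a convex combination, with positive weights, of all signed columns lying in $G$. Scaled by $\norm\beta_1$, the weights define a vector $\beta'$ with $A\beta'=A\beta$ and $\norm{\beta'}_1\le\norm\beta_1$. Uniqueness gives $\beta'=\beta$. Since the norms agree, no weights of opposite signs have cancelled. So the signed support of $\beta$ is the set of signed columns in $G$, and is determined by $G$.

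By the upper bound theorem \cite{McM}, a polytope in $\R^{d'}$ with at most $2n'$ vertices has $O(n'^{\lfloor d'/2\rfloor})$ faces. By Theorem~\ref{thm:count}, at least $(n/d)^d$ signed supports are needed.
\end{proof}

\subsection{Recurring Patterns and Homotopy Methods}

A path-following algorithm has to process each \emph{piece} of the path, that is, each maximal interval of constant pattern. A Lasso path with unique solutions never returns to a signed support that it has left \cite{MY}, but an SVM path can return to a pattern.

For example, take the points $(1,0)$, $(0,2)$ and $(-10,13)$. Without the third point, the solution of \eqref{eq:primal} is $w=(\frac1{1+\lambda},\frac2{4+\lambda})$, and both points are support vectors. The third point stays out of the pattern exactly when $-\frac{10}{1+\lambda}+\frac{26}{4+\lambda}\ge1$, that is, for $2\le\lambda\le9$. By continuity, all three points are support vectors just outside either end of this interval.

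Such returns have only a limited effect on the worst case.

\begin{proposition}
Every path has at most $N(n,d)+2dn\sum_{i=0}^{d-1}\binom{n-1}{i}$ pieces. The worst-case number of pieces is therefore $\Theta(n^d)$ for fixed $d$. In unrestricted dimension, it lies between $2^{n-1}$ and $(2n^2+1)2^{n-1}$.
\end{proposition}
\begin{proof}
For a pattern $S$, let
\[
w_S(\lambda):=\Big(\lambda I+\sum_{i\in S}Z_iZ_i^T\Big)^{-1}\sum_{i\in S}Z_i,
\qquad
R_S:=\{w:\ Z_i^Tw<1\iff i\in S\}.
\]
By Lemma~\ref{lem:opt}, the pattern at $\lambda$ is $S$ if and only if $w_S(\lambda)\in R_S$. Scaling up a point of $R_S$ slightly makes all its inequalities strict. So the interior of $R_S$ is a full-dimensional cell in the arrangement of the hyperplanes $Z_i^Tw=1$. Let $f_S$ be the number of facets of this cell.

Each function $1-Z_i^Tw_S(\lambda)$ is rational, has a numerator of degree at most $d$, and tends to $1$ as $\lambda\to\infty$. It thus has at most $d$ zeros. Hence $w_S(\lambda)$ lies on the boundary of the cell for at most $df_S$ values of $\lambda$, and at most $df_S+1$ pieces have pattern $S$.

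Each hyperplane is cut by the others into at most $\sum_{i<d}\binom{n-1}{i}$ facets, and each facet borders two cells. Summing over $S$ gives the bound. For the last statement, we may assume $d\le n$ by passing to the span of the data.
\end{proof}

\subsection{Standardized Binary Data}

Jaggi \cite[Section~4.5]{Jag} connects changes of pattern with the practice of normalizing features. Since \eqref{eq:inst} contains exponentially small numbers, one might expect normalized data of low precision to have short paths. This is not so, because the SVM can generate the small scales by itself.

\begin{theorem}
There is a constant $c$ such that for every $d\ge1$, some training set with at most $cd$ points and at most $cd$ features has at least $2^d$ patterns on its path, and has the following properties. All entries are $\pm1$, every feature has mean zero and variance one, and the two classes have equal size. The patterns are unchanged if an offset term, regularized or not, is added to \eqref{eq:primal}.
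\end{theorem}
\begin{proof}
\emph{Bounded integer entries.} Take all $m_k=1$, so that $a=10$ and $\kappa=10^{-4}$. Add new basis vectors $\f_1,\dots,\f_d$, and write $\f_0:=\e_0$. In $Z_{k,1}$, replace the term $\delta_k\e_0$ by $\f_k/10$. Add the $2d$ points $\pm U_k$, where $U_k:=\f_k-\kappa\f_{k-1}$.

We repeat the proof of Theorem~\ref{thm:main}, enlarging the box by variables $q_1,\dots,q_d\in[\frac12,1]$. Put
\[
g_0:=1,\qquad g_k:=q_k\kappa g_{k-1},\qquad \delta_k:=g_k/10\qquad(1\le k\le d),
\]
and add $\sum_{k\ge1}g_k\f_k$ to the vector $w$ in \eqref{eq:cand}. Then \eqref{eq:scales} and \eqref{eq:slack} still hold, and so does Proposition~\ref{prop:pattern}.

Let $D_k:=U_k^Tw=g_k-\kappa g_{k-1}$ and $D_{d+1}:=0$. Since $|D_k|\le\kappa g_{k-1}/2<\rho$, both of $\pm U_k$ have positive slack, and together they add $2D_kU_k$ to $F$. The estimates for $F_1,\dots,F_{d-1}$ are unaffected. The error bound for $F_0$ grows by at most $\kappa^2$, which preserves its signs on the faces. The $\f_k$-component of $F$ is
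\[
\lambda g_k+2D_k-2\kappa D_{k+1}-\xi_{k,1}/10 .
\]
The last two terms together are at most $(\kappa^2+\frac1{50})g_k$ in absolute value. After division by $\kappa g_{k-1}\ge g_k$, the component is therefore within $0.03$ of $(\lambda+2)q_k-2$. It is negative for $q_k=\frac12$ and positive for $q_k=1$. The Poincar\'e--Miranda theorem again yields a zero for each $(J_1,\dots,J_d)\in\{0,1\}^d$.

We now have $3d+1$ points in $\R^{2d}$ with at least $2^d$ patterns. Multiplying the data by $10^4$ only rescales $\lambda$, and makes all entries integers of absolute value at most $10^5$.

\emph{Binary entries.} Let $L:=2\cdot10^5$. Replace each entry $z$ by an $L\times L$ circulant $\pm1$ matrix with $L/2+z$ positive entries per row. All its row and column sums are $2z$. If $(w,\rho,\xi,\lambda)$ satisfies \eqref{eq:opt} for the old matrix, then $(\frac12w\otimes\one,\ \rho,\ \xi\otimes\one,\ 4\lambda)$ satisfies it for the new one. So the number of patterns is preserved.

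\emph{Standardization.} Turn each column $Z_i$ into the two labelled examples $(Z_i,+1)$ and $(-Z_i,-1)$. This duplicates every column of $Z$, which again only rescales $\lambda$. The classes are now balanced, and the features are standardized. If an offset is present, the objective is convex and even in it, so the offset zero is optimal. The optimal slacks are unique by strict convexity, so the patterns are the same.
\end{proof}

We have made no attempt to optimize the large constant $c$.

\subsection{Other Loss Functions}

Now let $\ell$ in \eqref{eq:primal} be any differentiable convex function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Examples are the Huberized hinge loss and $z_+^q$ for $q>1$. The pattern is again $\{i:Z_i^Tw<1\}$.

\begin{theorem}
The bounds of Theorem~\ref{thm:count}, including the exact value $2^{n-1}$, hold for every such loss.
\end{theorem}
\begin{proof}
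The derivative $\psi:=\ell'$ is continuous and non-decreasing, and it is positive exactly on $(0,\infty)$. Optimality means $\lambda w=\sum_i\psi(1-Z_i^Tw)Z_i$. The pattern is non-empty, since otherwise $w=0$, and then all points would violate the margin. So the proofs of Lemma~\ref{lem:int} and Proposition~\ref{prop:upper} apply unchanged.

For the lower bound, we realize all patterns \eqref{eq:pattern}. Rescale $\ell$ so that $\psi(\frac12)=\frac12$. We use $Z_0:=\e_0$ and
\[
Z_{k,j}:=\big(2+(2j-1)\delta_k\big)\e_0+\sum_{l=1}^{k-1}a_l\e_l+\frac{s_{k,j}}{a_k}\e_k,
\qquad
w:=\e_0+\sum_{k=1}^{d-1}\frac{p_k-p_{k+1}}{a_k}\e_k,
\]
with $\rho:=2+p_1$. Writing $\phi_\rho(z):=\rho\,\psi(z/\rho)$, the vector $w/\rho$ is optimal if and only if
\[
F:=\lambda w-\sum_i\phi_\rho(\rho-Z_i^Tw)Z_i=0 .
\]
We fix $p_d:=2J_d\delta_d$, and use the box given by $\lambda\in[\frac12,2]$ and
\[
p_k\in I_{k,J_k}:=\big[(2J_k-1)\delta_k+\eta_k,\ (2J_k+1)\delta_k-\eta_k\big]\qquad(1\le k<d).
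\]
Formulas \eqref{eq:slack} and \eqref{eq:Fk} carry over, with $a_k$ and $s_{k,j}$ in place of $a$ and $s_j$, and with $\phi_\rho$ applied to the slacks in \eqref{eq:Fk}.

We will choose the parameters, independently of the $J_k$, so that $\delta_{k+1}\le\delta_k$, $0<\eta_k<\delta_k$, and the last term of \eqref{eq:slack} is less than $\eta_k$ in absolute value. Every candidate then has the pattern \eqref{eq:pattern}, we have $|p_k|\le3m\delta_k$, and the slacks in layer $k$ are at most $2m\delta_k$. Under these bounds, $F_0\to\lambda-1$ uniformly as $\delta_1\to0$. Fix $\delta_1<1/(3m)$ so small that $|F_0-(\lambda-1)|<\frac12$. In particular, $\rho\in[1,3]$.

Suppose that $\delta_k$ has been fixed for some $k<d$, and consider
\[
G_k(p):=\lambda p-\sum_js_{k,j}\,\phi_\rho\big(p-(2j-1)\delta_k\big).
\]
All of the following choices are uniform in $\lambda\in[\frac12,2]$ and $\rho\in[1,3]$.
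\begin{enumerate}
\item Choose $s_{k,1},s_{k,2},\dots$ in turn so that $(-1)^JG_k\big((2J+1)\delta_k\big)>0$ for $J=-1,0,\dots,m_k$. For $J\le0$ this is automatic. For $J\ge1$, the value involves only $s_{k,1},\dots,s_{k,J}$, and the coefficient $-\phi_\rho(2\delta_k)$ of the last one is bounded away from zero.
\item By compactness, there are $\eta_k\in(0,\delta_k)$ and $\gamma_k>0$ such that $G_k$ keeps these alternating signs at the ends of all intervals $I_{k,J}$, with absolute value at least $\gamma_k$.
\item Choose $a_k$ so large that the last term of \eqref{eq:slack} is less than $\eta_k$ in absolute value, and changes the sum in $G_k$ by less than $\gamma_k/2$. This is possible by uniform continuity, since $|p_k-p_{k+1}|\le6m\delta_k$.
\item The remaining terms of $a_kF_k$ come from $p_{k+1}$ and the later layers. In absolute value, they total at most $6m\delta_{k+1}+3na_k^2\,\psi(2m\delta_{k+1})$. Choose $\delta_{k+1}\le\delta_k$ so that this is less than $\gamma_k/2$.
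\end{enumerate}
Now $|a_kF_k-G_k(p_k)|<\gamma_k$ for all $1\le k<d$. Each component of $F$ thus has opposite signs on its pair of faces, and the Poincar\'e--Miranda theorem provides the required zero.
\end{proof}

\section{Conclusions}

For regularization paths, the equivalence between the Lasso and the $\ell_2$-loss SVM holds at essentially the original cost in one direction only. One additional datapoint lets an SVM follow any Lasso path, while in fixed dimension, the worst-case length of an SVM path is at least of the order of the square of that of a Lasso path. In high dimension, the worst case is exactly $2^{n-1}$ patterns, and it is the same for a whole class of losses.

Two gaps remain. For $1<d<n-1$, we have determined $N(n,d)$ only up to a factor of $e^d$. In unrestricted dimension, we have determined the number of pieces only up to a factor of $O(n^2)$, and we do not know whether recurring patterns can make it grow faster than $2^n$.

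\appendix
\section{Proof of Lemma~\ref{lem:opt}}\label{app}

Let $x$ be optimal, with $\rho$ as in \eqref{eq:kkt}. Multiplying \eqref{eq:kkt} by $x_i$ and summing gives $\rho=\norm{Zx}^2+\lambda\norm x^2>0$. With $w:=Zx$, condition \eqref{eq:kkt} is equivalent to $\lambda x_i=(\rho-Z_i^Tw)_+$ for all $i$. So $\xi:=\lambda x$ satisfies \eqref{eq:opt}.

Conversely, let \eqref{eq:opt} hold, with $x\in\Simplex$ a positive multiple of $\xi$. By homogeneity, we may scale $(w,\rho,\xi)$ so that $\xi=\lambda x$. The second equation in \eqref{eq:opt} then gives $w=Zx$, and the first gives \eqref{eq:kkt}. \qed

\end{document}
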